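\documentclass[11pt,a4paper]{article}
\usepackage[left=1.8cm,right=1.8cm,top=1.7cm,bottom=1.9cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\com}{\mathrm{com}}
\newcommand{\priv}{\mathrm{priv}}

\title{A Square-Root Law for Distributed Learning\\ with Partial Information Sharing and Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper determines how long a network of agents needs to identify the true one of $M$ hypotheses when every agent can send $B$ bits per round and keep $S$ bits between rounds. Let the network have $N$ agents and diameter $D$, and let the agents' squared Hellinger distances between any two hypotheses sum to at least $\kappa$. When the likelihood functions are commonly known, we show that on every network the optimal worst-case learning time is
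\[
D+\frac1\kappa+\frac{M}{S\kappa}+\min\Big\{\frac N\kappa,\sqrt{\frac{M}{B\kappa}}\Big\}
\]
up to logarithmic factors, under mild conditions on the parameters. Agents that share one quantized number about one hypothesis per round can therefore learn in a time that grows as $\sqrt M$, whereas rules that share the belief on a random hypothesis need a time of order $M$. If every agent knows only its own likelihood functions, the last term becomes $M/B$, again with matching upper and lower bounds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In distributed hypothesis testing, agents on a network receive private signals about an unknown hypothesis and talk to their neighbors in order to identify it. The classical non-Bayesian rules \cite{Lalitha18,Mitra21a} store and transmit a whole belief vector\footnote{A belief vector assigns a probability to each of the $M$ hypotheses.} in every round, which is costly when the number $M$ of hypotheses is large. This has led to rules with quantized, sparse or event-triggered messages \cite{Mitra21b,Sundaram20,Toghani22}, and to rules in which only one hypothesis is discussed at a time \cite{Kayaalp24,Rao24}. Rao and Vyavahare \cite{Rao24} propose two min-rules of the last kind, one of which saves memory. Their simulations indicate that sharing less slows learning and that remembering less slows it further, and they leave the effect of quantization open.

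The guarantees in this literature mostly concern the limit of large time with $M$ fixed, where such slowdowns can disappear. An exception is \cite{Toghani22}, whose bound on the transient grows as $M^{5/2}$ when one coordinate is sent per round. In this work we ask how much of the slowdown is unavoidable. We find the optimal worst-case learning time over all rules, on every network, as a function of the message length $B$ and the memory $S$. With the notation of the abstract, it equals up to logarithmic factors
\begin{equation}
\Phi_\com=D+\frac1\kappa+\frac{M}{S\kappa}+\min\Big\{\frac N\kappa,\sqrt{\frac{M}{B\kappa}}\Big\}
\qquad\text{or}\qquad
\Phi_\priv=D+\frac1\kappa+\frac{M}{S\kappa}+\frac MB,
\label{eq:laws}
\end{equation}
according to whether the likelihood functions are commonly known or private (Corollary~\ref{cor:main}). Thus the price of partial sharing grows as $\sqrt M$ in the first case and as $M$ in the second. The price of limited memory is linear in $M$ in both. The network enters only through its size and diameter, so bottlenecks cost at most logarithmic factors.

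The closest earlier results concern identically distributed samples and involve no network. Shamir \cite{Shamir14} and Braverman et al.\ \cite{Braverman16} proved memory and communication lower bounds for finding one biased coordinate among many. Our lower bound with common likelihoods uses this ``hide-and-seek'' model and follows their information-theoretic approach. For users who hold one sample each, Pensia, Jog and Loh \cite{Pensia24} showed that $M$-ary testing needs $\Omega(M)$ users and that a tournament succeeds with $O(M\log M)$. Aliakbarpour, Bun and Smith \cite{Aliakbarpour23} gave a nearly optimal memory--sample trade-off for hypothesis selection by a single learner.

Our main contribution is the upper bound $\Phi_\com$, which holds for every model and every network. For identical agents on a complete graph, a square root can be obtained by dividing the matches of a tournament among groups of agents. This fails in general, because the first stage of a tournament has $M/2$ results and these cannot cross a single link in fewer than $M/(2B)$ rounds. We show that every hypothesis but one has many alternative tests on disjoint parts of the data, each of which discards half of all the candidates when it succeeds. The tests can then be spread evenly over the network, and only $\log_2M$ results ever have to be announced. The halving principle is classical \cite{Littlestone88} and has been used for distributed classification \cite{Balcan12}.

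\section{System model}
\label{sec:model}

Time is discrete, and $N\ge2$ agents communicate over a strongly connected directed graph $G=(V,E)$ of diameter\footnote{The diameter is the largest length of a shortest directed path from one agent to another.} $D$. Let $N_i$ be the set of agents whose messages agent $i$ receives. One hypothesis $h^*$ in a set $\cH$ of $M\ge2$ hypotheses is true. In round $t\ge1$, agent $i$ observes a signal $o_{i,t}$ from a finite set $\mathcal O_i$, drawn from a strictly positive likelihood $f_i(\cdot|h^*)$. Signals are independent across agents and rounds. We write $\PP_h$ and $\EE_h$ for probability and expectation when $h$ is true, and $\log$ for the natural logarithm. Let
\[
d_i(h,g)=1-\sum_{o\in\mathcal O_i}\sqrt{f_i(o|h)f_i(o|g)}\in[0,1]
\]
be the squared Hellinger distance between $h$ and $g$ at agent $i$.

\begin{assumption}\label{as:global}
For all distinct $h,g\in\cH$ we have $\sum_{i\in V}d_i(h,g)\ge\kappa$, where $0<\kappa\le N$.
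\end{assumption}

Such a $\kappa$ exists exactly when the identifiability condition of \cite{Mitra21a,Rao24} holds. The information about a pair of hypotheses may be held by one agent or spread thinly over many, in a different way for every pair.

In a \emph{rule with $B$-bit messages and $S$-bit memory}, agent $i$ updates a state $x_{i,t}\in\{0,1\}^S$ by
\[
x_{i,t}=F_{i,t}\big(x_{i,t-1},\,o_{i,t},\,(m_{j,t-1})_{j\in N_i}\big)
\]
and broadcasts a message $m_{i,t}\in\{0,1\}^B$ that is a function of $x_{i,t}$. Initial states and messages are zero, and $S=\infty$ is allowed.\footnote{The parameter $S$ counts the bits carried from one round to the next. The clock, the description of the rule and the computation within a round are not charged.} All maps may depend on $G,M,\kappa,B,S$, on a confidence parameter $\delta\in(0,1/4]$, and on a shared random string independent of the signals. A rule \emph{learns in time $T$} if, whichever hypothesis is true, with probability at least $1-\delta$ every agent $i$ outputs $h^*$ as a function of $x_{i,T}$.

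With \emph{common likelihoods}, the maps may depend on all of $f_1,\dots,f_N$, as in a sensor network with a single designer. With \emph{private likelihoods}, as in \cite{Mitra21a,Rao24}, the maps of agent $i$ may depend on $f_i$ but on no other likelihood. For each of the two cases, let $T_\com$ and $T_\priv$ respectively be the least time in which every model on $G$ satisfying Assumption~\ref{as:global} can be learned. Logarithmic factors are measured by
\[
L=\Big\lceil\log_2\frac{MN}{\delta\min\{1,\kappa\}}\Big\rceil\ge4 .
\]
The constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\subsection{Learning with full sharing and with a random shared hypothesis}
\label{sec:full}

If agents can store and send a number for every hypothesis, then $B,S\ge M$ and both expressions in \eqref{eq:laws} are of order $D+1/\kappa$. This is the time needed to collect the evidence and carry it across the network.

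In the two rules of \cite{Rao24}, all agents share their belief on one uniformly drawn hypothesis in each round. Consider an agent whose likelihood is the same under all hypotheses. Under either rule it assigns equal beliefs to all hypotheses that have not been drawn, so after $t<M$ rounds each of them has belief at most $1/(M-t)$. The true hypothesis is among them with probability at least $1-t/M$. These rules therefore need $\Omega(M)$ rounds, however informative the other agents are.

\section{Learning with partial information sharing}
\label{sec:partial}

We first describe the rule for common likelihoods. Put
\[
\gamma=3L,\qquad w=24(2\gamma+1),\qquad b=64L,
\]
and assume $B\ge b$ and $S\ge16b^2$. Every number that the rule stores or sends will fit in $b$ bits. The other parameters are
\begin{equation}
R=\min\Big\{N,\Big\lceil\max\big\{\kappa,\sqrt{M\kappa/B}\big\}\Big\rceil\Big\},\quad
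n=\Big\lceil\frac{8Rw}\kappa\Big\rceil,\quad
s=\min\Big\{\Big\lceil\frac MR\Big\rceil,\Big\lfloor\frac S{16b}\Big\rfloor\Big\},\quad
J=\Big\lceil\frac M{Rs}\Big\rceil .
\label{eq:parameters}
\end{equation}
The agents work in \emph{batches}, in each of which every agent uses $n$ new signals. A batch contains about $R$ times the evidence that one test needs, so an agent will take part in only about a fraction $1/R$ of the tests at a time. Balancing the sampling time $R/\kappa$ against the transmission time $M/(RB)$ gives the square root.

\paragraph{Blocks.}
Fix a root and a tree of shortest paths leading to it, so that every other agent is heard by its parent and has depth at most $D$. Number the agents $1,\dots,N$ in depth-first preorder. The set $U_v$ consisting of $v$ and its descendants is then an interval. Index the signals of a batch by $V\times[n]$, where $[n]=\{1,\dots,n\}$. A \emph{local block} is a set $\{i\}\times W$ with $W\subseteq[n]$ an interval. A \emph{wide block} is a set $I\times[n]$ with $I\subseteq V$ an interval of at least two agents.

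\paragraph{Tests.}
For $h,g\in\cH$ define
\[
\psi_i^{h,g}(o)=\frac{f_i(o|h)-f_i(o|g)}{f_i(o|h)+f_i(o|g)}\in[-1,1],\qquad
\Delta_i(h,g)=\sum_o\frac{(f_i(o|h)-f_i(o|g))^2}{f_i(o|h)+f_i(o|g)} .
\]
Since $(\sqrt p-\sqrt q)^2\le(p-q)^2/(p+q)\le p+q$, we have $2d_i(h,g)\le\Delta_i(h,g)\le2$. The \emph{weight} of a block $Q$ for the pair $h,g$ is $\sum_{(i,u)\in Q}\Delta_i(h,g)$. The \emph{test} $(h,g,Q)$ gives $h$ the score
\begin{equation}
\Lambda(h,g,Q)=\sum_{(i,u)\in Q}\frac1{Nn}\Big\lfloor Nn\,\log\Big(1+\frac14\psi_i^{h,g}(o_{i,u})\Big)\Big\rfloor,
\label{eq:score}
\end{equation}
where $o_{i,u}$ is the $u$th signal of agent $i$ in the batch.\footnote{The statistic $\psi$ is used for robust binary testing in \cite{Suresh21}. Multiplying the factors $1+\psi/4$ is an instance of testing by betting \cite{Shafer21}.} The test \emph{fires} if its score is at least $\gamma$. It \emph{covers} a hypothesis $h'$ if
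\begin{equation}
\sum_{(i,u)\in Q}\EE_{h'}\big[\psi_i^{h,g}(o_{i,u})\big]\le0 .
\label{eq:cover}
\end{equation}

Given a set $A\subseteq\cH$ of candidates, a \emph{halving test for $h$} is a test $(h,g,Q)$ of weight at least $w$ that covers at least half of the members of $A$. If $R=N$, we also require $Q$ to be local. A candidate is \emph{testable} if it has $R$ halving tests with pairwise disjoint blocks. These notions depend on $A$ and on the likelihoods, but not on the signals of the batch.

\paragraph{The rule.}
All agents start with $A=\cH$ and run $\lfloor\log_2M\rfloor$ phases. A phase is idle if $|A|\le1$. Otherwise it has three steps.
\begin{enumerate}
\item The testable candidates are divided into $J$ groups of size at most $Rs$. For each group in turn, the network uses one batch to evaluate one halving test for every member of the group. The tests are chosen as in Lemma~\ref{lm:schedule} below.
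\item Among the candidates whose tests fired, the first in a fixed order of $\cH$ is reported to the root. The root announces its name to all agents, or announces that no test fired.
\item If a name is announced, all hypotheses covered by its test are removed from $A$. Otherwise all testable candidates are removed from $A$.
\end{enumerate}
At the end every agent outputs the remaining candidate, or an arbitrary hypothesis if none remains. The set $A$ is a function of the announcements, so the agents store only these.

\begin{theorem}\label{th:common}
Let $G$ be strongly connected, let Assumption~\ref{as:global} hold, and let $B\ge b$ and $S\ge16b^2$. The rule above is deterministic, has $B$-bit messages and $S$-bit memory, and learns in time
\[
O\bigg(L^3\Big(D+\frac1\kappa+\frac M{S\kappa}+\min\Big\{\frac N\kappa,\sqrt{\frac M{B\kappa}}\Big\}\Big)\bigg).
\]
\end{theorem}

\subsection{Proof of Theorem~\ref{th:common}}
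\label{sec:proof}

Although a test is built from two hypotheses, its firing is evidence against every hypothesis that it covers. The first lemma makes this precise.

\begin{lemma}\label{lm:test}
Consider a test $(h,g,Q)$.
\begin{enumerate}
\item It covers $g$. Every hypothesis is covered by $(h,g,Q)$ or by $(g,h,Q)$.
\item If it covers $h'$, then it fires with probability at most $e^{-\gamma}$ under $h'$.
\item If its weight is at least $w$, then it fires with probability at least $1-e^{-\gamma}$ under $h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\psi_i=\psi_i^{h,g}$ and $\Delta_i=\Delta_i(h,g)$. The definitions give $\EE_h\psi_i+\EE_g\psi_i=0$, $\EE_h\psi_i-\EE_g\psi_i=\Delta_i$ and $\EE_h\psi_i^2\le\Delta_i$. Hence $\EE_h\psi_i=\Delta_i/2$ and $\EE_g\psi_i=-\Delta_i/2$, so $g$ is covered. Exchanging $h$ and $g$ changes the sign of the sum in \eqref{eq:cover}. This proves part 1.

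Let $\Lambda'$ be the sum \eqref{eq:score} without rounding. As $|Q|\le Nn$, we have $\Lambda\le\Lambda'\le\Lambda+1$. If $h'$ is covered, independence and $1+x\le e^x$ give
\[
\EE_{h'}e^{\Lambda'}=\prod_{(i,u)\in Q}\Big(1+\frac14\EE_{h'}\psi_i\Big)\le1,
\]
and part 2 follows from Markov's inequality.

For $|x|\le1/4$ we have $1/(1+x)=1-x+x^2/(1+x)\le1-x+\frac43x^2$. Therefore
\[
\EE_h\frac1{1+\psi_i/4}\le1-\frac{\Delta_i}8+\frac{\Delta_i}{12}\le e^{-\Delta_i/24}.
\]
If the weight is at least $w$, then $\EE_he^{-\Lambda'}\le e^{-w/24}$, and so $\PP_h(\Lambda<\gamma)\le\PP_h(\Lambda'<\gamma+1)\le e^{\gamma+1-w/24}=e^{-\gamma}$.
\end{proof}

Next we cut the evidence about a pair of hypotheses into many disjoint blocks.

\begin{lemma}\label{lm:blocks}
For all distinct $h,g\in\cH$ there are $2R$ pairwise disjoint blocks, each of weight at least $w$. If $R=N$, they can be chosen local.
\end{lemma}
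\begin{proof}
Agent $i$ carries weight $n\Delta_i$, where $\Delta_i=\Delta_i(h,g)$. Call the agent heavy if $n\Delta_i\ge w$ and light otherwise. By Assumption~\ref{as:global}, the total weight is at least $2n\kappa\ge16Rw$.

Suppose that the heavy agents together carry at least $8Rw$. For a heavy agent put $k_i=\lceil w/\Delta_i\rceil$. Then $k_i\le n$, and $k_i\le2w/\Delta_i$ because $\Delta_i\le2\le w$. The set $\{i\}\times[n]$ contains
\[
\lfloor n/k_i\rfloor\ge\frac n{2k_i}\ge\frac{n\Delta_i}{4w}
\]
disjoint local blocks of length $k_i$, and each has weight at least $w$. Summing over the heavy agents gives at least $2R$ blocks.

Otherwise the light agents carry more than $8Rw$. This cannot happen if $R=N$, since they carry less than $Nw$. Scan the agents in order, and close the current interval as soon as its light agents carry at least $w$. The light agents of a closed interval carry less than $2w$, and those left over at the end carry less than $w$. So at least $(8Rw-w)/(2w)\ge2R$ intervals are closed, and they define the required wide blocks.
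\end{proof}

The following lemma is the central step. It lets the agents test all the candidates at once, without knowing the result of any other test in the phase.

\begin{lemma}\label{lm:halving}
In every set $A\subseteq\cH$, at most one candidate is not testable.
\end{lemma}
\begin{proof}
Take distinct $h,g\in A$ and the $2R$ blocks given by Lemma~\ref{lm:blocks}. For each such block $Q$, part 1 of Lemma~\ref{lm:test} shows that one of $(h,g,Q)$ and $(g,h,Q)$ covers at least half of $A$. Both have weight at least $w$, so $Q$ supplies a halving test for $h$ or for $g$. One of the two hypotheses gets at least $R$ of the blocks and is testable. Hence no two candidates can both fail to be testable.
\end{proof}

It remains to evaluate the tests within the limits on messages and memory. We use shifted clocks: an agent of depth $k$ performs its $u$th \emph{local step} in round $u+D-k$ of the phase. What a child sends in its $u$th local step is then read by its parent in the parent's $u$th local step. The shift does not affect the joint distribution of the signals in a batch.

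Since $R\le N$ and $L\ge4$, we have $Nn\le9w\,2^{2L}\le2^{6L}$. Each term of \eqref{eq:score} is a multiple of $1/(Nn)$ of absolute value at most one. A partial sum therefore takes at most $2(Nn)^2+1\le2^b$ values and fits in $b$ bits. So does the name of a hypothesis or the symbol ``none''. Put
\[
\chi=2s+b,\qquad r=\Big\lceil\frac{3\chi}{\lfloor B/b\rfloor}\Big\rceil\ \text{ if }R<N,\qquad r=0\ \text{ if }R=N .
\]

\begin{lemma}\label{lm:schedule}
Given at most $Rs$ testable candidates, one can choose a halving test for each so that, within $n+r$ local steps, the score of every chosen test is computed by some agent. Every message has at most $B$ bits, and every agent stores at most $4\chi$ partial sums at a time.
\end{lemma}
\begin{proof}
\emph{Choice of tests.} For every candidate pick one of its $R$ tests with disjoint blocks, uniformly and independently. Let $X$ be the number of picked tests whose block contains a given pair $(i,u)$. It is a sum of independent indicators whose means add up to at most $s$. Hence $\EE\,2^X\le e^s\le4^s$ and $\PP(X>\chi)\le2^{-b}<1/(Nn)$. By the union bound, there is a choice for which every pair $(i,u)$ is used by at most $\chi$ tests. The rule takes the first such choice in a fixed order.

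\emph{Sampling.} During the first $n$ local steps, agent $i$ adds up its own terms of \eqref{eq:score} for every test in which it takes part. A local test is evaluated, and its sum discarded, when its block ends. At most $\chi$ sums are held at a time. If $R=N$, all tests are local and we are done.

\emph{Sorting the wide tests.} Identify each wide test with its interval of agents. Say that an interval $I$ \emph{crosses} $v$ if it meets $U_v$ and is not contained in $U_v$. We claim that the wide tests can be divided into $3\chi$ classes so that, within a class, every agent is crossed by at most one interval.

Every agent lies in at most $\chi$ of the intervals. Greedy coloring in order of left endpoints therefore divides them into $\chi$ families of pairwise disjoint intervals. Within one family, join two intervals by an edge if they cross the same agent $v$. An interval that crosses $v$ contains an endpoint of $U_v$, so one of the two contains the left endpoint of $U_v$ and the other contains the right endpoint. Suppose that $I_1<I_2<I_3<I_4$ and that $I_1I_3$ and $I_2I_4$ are both edges. The corresponding sets $U_v$ and $U_{v'}$ would then intersect without being nested, which is impossible in a tree. Thus the edges can be drawn as non-crossing arcs on one side of a line. The graph is outerplanar and hence $3$-colorable, which proves the claim.

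\emph{Transmission.} Each of the next $r$ local steps handles up to $\lfloor B/b\rfloor$ classes. For each class, an agent $v$ that is crossed by an interval $I$ of the class sends one number, namely the part of the score contributed by $I\cap U_v$. We check by induction from the leaves that it can compute this number.

Let $I$ be any interval of the class that meets $U_v$ and is not contained in $U_z$ for any child $z$ of $v$. Every child $z$ whose set $U_z$ meets $I$ is crossed by $I$, so $v$ reads the contribution of $I\cap U_z$ in the current step. Adding these numbers, and its own sum if $v\in I$, gives the contribution of $I\cap U_v$. If $I\subseteq U_v$, this is the whole score, and $v$ evaluates the test at once without storing it. Otherwise $I$ is the only interval of the class that crosses $v$, and $v$ sends the result. Each test is thus evaluated at the lowest common ancestor of its interval. An agent holds at most $\chi$ sums of its own and at most $3\chi$ outgoing numbers.
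\end{proof}

We can now assemble the proof.

\begin{proof}[Proof of Theorem~\ref{th:common}]
The $J$ batches of a phase are run consecutively in local time. Every agent remembers the first name, in the fixed order of $\cH$, among the tests that it has seen fire. In one further local step, it sends the first of this name and the names received from its children. The root then floods the result in $D$ rounds. A phase thus takes $2D+1+J(n+r)$ rounds. An agent stores at most $4\chi$ sums, at most $\log_2M\le b$ announcements and one more name. This takes at most
\[
(4\chi+b+1)b\le8sb+6b^2\le S
\]
bits.

In a phase that is not idle, either at least half of $A$ is removed or, by Lemma~\ref{lm:halving}, at most one candidate remains. So $|A|\le1$ at the end. Condition on the past at the start of a phase with $h^*\in A$. The tests of the phase are then fixed, and its signals are new. The true hypothesis is removed only if a test that covers it fires, or if it is testable and its own test does not fire. By Lemma~\ref{lm:test}, this has probability at most $(M+1)e^{-\gamma}$. The rule therefore fails with probability at most $L(M+1)e^{-3L}\le\delta$.

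Finally we bound the time. Since $R\ge\kappa$, we have $8w\le n\le9Rw/\kappa$. From \eqref{eq:parameters} and $B\ge b$,
\[
J\le1+\frac{32bM}{RS},\qquad Js\le\frac{2M}R+1,\qquad r\le1+6b+\frac{12sb}B\le n+\frac{12sb}B .
\]
If $R<N$, then $R^2\ge M\kappa/B$, that is, $M/(RB)\le R/\kappa$. If $R=N$, then $r=0$. In both cases
\[
J(n+r)=O\Big(\frac{LR}\kappa+\frac{L^2M}{S\kappa}\Big),\qquad\text{and}\qquad
\frac R\kappa\le1+\frac1\kappa+\min\Big\{\frac N\kappa,\sqrt{\frac M{B\kappa}}\Big\}.
\]
There are at most $L$ phases and $D\ge1$, so the stated bound follows.
\end{proof}

When $B=b$, one class is handled per step. Every message is then one partial score of one hypothesis, or one name. Taking $S=16b^2+\lceil\sqrt{M\kappa}\rceil$ gives the following.

\begin{corollary}\label{cor:one}
With common likelihoods, agents that share one $O(L)$-bit number about one hypothesis per round, and keep $O(L^2+\sqrt{M\kappa})$ bits each, can learn in time $O\big(L^3(D+1/\kappa+\sqrt{M/\kappa})\big)$ on every strongly connected network.
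\end{corollary}

In particular, whenever this time is $o(M)$, every agent stays silent about almost all of the hypotheses.

\subsection{Learning with private likelihoods}
\label{sec:private}

To decide which hypotheses a test covers, an agent must know the likelihoods of others. Its own term in \eqref{eq:score}, however, depends only on $f_i$. We now give a rule that uses nothing more. Let $\kappa\le1$, take $R=1$ in the definitions of $n,s,J$ in \eqref{eq:parameters}, and let $Q=V\times[n]$. Fix a partition of $\cH$ into $J$ groups of size at most $s$.

The agents maintain a common list of \emph{pivots}, initially empty, and run $K=64L$ phases. In a phase, for each group and each entry $c$ of the list, they use a separate batch to evaluate the tests $(h,c,Q)$ for all $h$ in the group. A hypothesis \emph{passes} if its smallest score in the phase is at least $\gamma$. All hypotheses pass when the list is empty. If some hypothesis passes, the root selects one of those that pass uniformly at random and announces it, and it is appended to the list. At the end, every agent outputs the last pivot. Random pivots are a known device for selection from unreliable comparisons \cite{Acharya18}. Here the set of survivors is too large to store, so it is recomputed from new signals in every phase.

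\begin{theorem}\label{th:private}
Let $G$ be strongly connected, let Assumption~\ref{as:global} hold with $\kappa\le1$, and let $B\ge b$ and $S\ge16b^2$. The pivot rule uses private likelihoods, has $B$-bit messages and $S$-bit memory, and learns in time
\[
O\bigg(L^4\Big(D+\frac1\kappa+\frac M{S\kappa}+\frac MB\Big)\bigg).
\]
\end{theorem}

\begin{proof}
Scores are summed as in Lemma~\ref{lm:schedule}, with each test forming its own class, and all tests are evaluated at the root. A batch takes at most $n+1+2sb/B$ local steps. The batches of a group are run consecutively, and the root keeps one flag for each member of the current group. It makes its uniform selection by reservoir sampling, which needs one counter and one name. Since $K=b$, the memory used is at most $(3s+b+2)b\le S$. A phase has at most $KJ$ batches, where $J\le1+32bM/S$ and $Js\le2M$. After padding the phases to equal length, the total time is at most
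\[
K\big(2D+1+KJ(n+1+2sb/B)\big)=O(L^4\Phi_\priv).
\]

Let $p(h,c)$ be the probability under $h^*$ that $(h,c,Q)$ fires. Since $\log(1+x)+\log(1-x)\le0$, the tests $(h,c,Q)$ and $(c,h,Q)$ cannot both fire on the same signals. For $h\ne c$, the weight of $Q$ is at least $2n\kappa\ge w$. Together with Lemma~\ref{lm:test}, this gives
\begin{equation}
p(h,c)+p(c,h)\le1,\qquad p(h,h^*)\le e^{-\gamma},\qquad p(h^*,c)\ge1-e^{-\gamma}\ \ (c\ne h^*).
\label{eq:p}
\end{equation}

For a list $C$, let $A(C)$ be the random set of hypotheses that pass in a phase run with $C$, and put
\[
\varphi(C)=\EE\log\big(1+|A(C)|\big)\in[0,\log(1+M)].
\]
Let $\mu(h)=\EE\big[\mathbf 1\{h\in A(C)\}/|A(C)|\big]$, with $0/0=0$. This is the probability that $h$ is selected. Let $q=\sum_h\mu(h)=\PP(A(C)\ne\emptyset)$.

Write $Cc$ for the list with $c$ appended. The set $A(Cc)$ has the distribution of $A(C)$ after deleting every $h$ whose test against $c$ does not fire, where these tests are independent of $A(C)$. Deleting $k$ out of $a\ge1$ elements lowers $\log(1+a)$ by at least $k/(1+a)\ge k/(2a)$. Taking expectations,
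\[
\varphi(C)-\varphi(Cc)\ge Y(c):=\frac12\sum_h\mu(h)\big(1-p(h,c)\big)\in[0,1/2].
\]
Let $Y_k=Y(c)$ if $c$ is appended in phase $k$, and $Y_k=0$ if nothing is appended. Then $\sum_kY_k\le\log(1+M)$ on every sample path. By symmetrizing in $h$ and $c$ and using \eqref{eq:p},
\[
\EE[Y_k\mid\text{past}]=\frac12\sum_{h,c}\mu(h)\mu(c)\big(1-p(h,c)\big)\ge\frac{q^2}4 .
\]
If $h^*$ is not yet on the list, then $q\ge1-Ke^{-\gamma}\ge1/2$. As $e^{-y}\le1-y/2$ on $[0,1]$, we then have $\EE[e^{-Y_k}\mid\text{past}]\le e^{-1/32}$. Let $\mathcal B_k$ be the event that $h^*$ is not on the list after $k$ phases. By induction, $\EE[\mathbf 1_{\mathcal B_k}e^{-Y_1-\dots-Y_k}]\le e^{-k/32}$. Hence
\[
\PP(\mathcal B_K)\le(1+M)e^{-2L}\le\delta/2 .
\]
Once $h^*$ is on the list, \eqref{eq:p} shows that the probability that any hypothesis passes in a later phase is at most $KMe^{-\gamma}\le\delta/2$. So the last pivot is $h^*$ with probability at least $1-\delta$.
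\end{proof}

\section{Optimality of the learning rules}
\label{sec:lower}

We now show that no rule improves on Theorems~\ref{th:common} and~\ref{th:private} by more than logarithmic factors, on any network. The messages of a rule need not be beliefs or scores.

\begin{theorem}\label{th:lower}
Let $G$ be strongly connected and let $B,S\ge1$.
\begin{enumerate}
\item If $\kappa\le1/8$, or if $G$ is undirected and $\kappa\le N/16$, then $T_\com=\Omega(\Phi_\com/\log N)$.
\item If $\kappa\le1/8$, then $T_\priv=\Omega(\Phi_\priv)$.
\end{enumerate}
\end{theorem}

The proof uses an inequality of the type established in \cite{Shamir14,Braverman16}. We give a short proof of the form that we need.

\begin{lemma}\label{lm:information}
Finitely many players $a$ hold inputs $X_a=(X_{a,h})_{h\in\cH}$. Under $P_0$, all the $X_{a,h}$ are independent and identically distributed on a finite set. Let $\xi$ be a function on this set with mean zero and $|\xi|\le\eta\le1/2$, and let $P_h$ have density $\prod_a(1+\xi(X_{a,h}))$ with respect to $P_0$. The players write $\ell$ bits in a fixed order of turns, each bit being a function of the writer's input and of the earlier bits. Then every function $\hat h$ of these bits satisfies
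\[
\frac1M\sum_hP_h(\hat h=h)\le\frac1M+\eta\sqrt{\frac\ell M}.
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be the string of bits. Expectations and mutual informations are taken under $P_0$. The inputs that produce a given value of $\Pi$ form a product set, so the $X_a$ are independent given $\Pi$. The likelihood ratio of $\Pi$ between $P_h$ and $P_0$ is therefore $\prod_a(1+y_{a,h})$, where $y_{a,h}=\EE[\xi(X_{a,h})\mid\Pi]$. We have $\EE y_{a,h}=0$, and $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$. Thus
\[
\sum_h\mathrm{KL}\big(P_0^\Pi\,\|\,P_h^\Pi\big)\le\sum_{a,h}\EE y_{a,h}^2
\stackrel{\text{(a)}}{\le}2\eta^2\sum_{a,h}I(X_{a,h};\Pi)
\stackrel{\text{(b)}}{\le}2\eta^2\ell .
\]
Step (a) applies Pinsker's inequality to the conditional and unconditional laws of $X_{a,h}$. Step (b) holds because the $X_{a,h}$ are independent, so their mutual informations with $\Pi$ sum to at most the entropy of $\Pi$. By the inequalities of Pinsker and Jensen, the total variation distance between $P_0^\Pi$ and $P_h^\Pi$ is at most $\eta\sqrt{\ell/M}$ on average over $h$. Since $\sum_hP_0(\hat h=h)=1$, the lemma follows.
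\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Suppose that every model satisfying Assumption~\ref{as:global} can be learned in time $T$. It suffices to bound $T$ from below by each term of \eqref{eq:laws} separately. All the bounds except the last hold with common likelihoods, and hence also with private ones.

\emph{The term $D$.} Call an agent informed if its signal is $h^*$, replaced by a uniformly random hypothesis with a positive probability so small that $d_i(h,g)\ge1/2$ for $h\ne g$. All other agents receive a constant signal. Choose $u,v$ such that the distance from $u$ to $v$ is $D$. If $\kappa\le1/8$, let only $u$ be informed. Otherwise $G$ is undirected. The sets of agents at distance less than $D/2$ from $u$ and from $v$ are disjoint, so one of them, say that of $v$, has at most $N/2$ members. Let all agents outside it be informed. Assumption~\ref{as:global} holds in both cases. If $T\le D/2$, the output of $v$ has the same distribution under all hypotheses, so it is wrong with probability at least $1/2$ under one of them. Hence $T>D/2$.

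\emph{The terms $1/\kappa$ and $M/(S\kappa)$.} Put $\varepsilon=2\sqrt{\kappa/N}\le1/2$. Let every signal be a vector in $\{-1,1\}^\cH$ with independent coordinates, where coordinate $h^*$ has mean $\varepsilon$ and the others have mean zero. For $h\ne g$,
\[
d_i(h,g)=1-\Big(\frac{\sqrt{1+\varepsilon}+\sqrt{1-\varepsilon}}2\Big)^2=\frac{1-\sqrt{1-\varepsilon^2}}2\ge\frac{\varepsilon^2}4=\frac\kappa N,
\]
so Assumption~\ref{as:global} holds. Fix the random string so that the success probability of agent $1$, averaged over $h^*$, is at least $3/4$.

Apply Lemma~\ref{lm:information} with one player for each pair $(i,t)$, holding $o_{i,t}$, and with $\xi(x)=\varepsilon x$. In order of increasing $t$, player $(i,t)$ writes the state $x_{i,t}$. Then $\ell=NTS$, and the lemma gives $1/4\le\varepsilon\sqrt{NTS/M}$, that is, $T\ge M/(64S\kappa)$. If the players write their signals instead, then $\ell=NTM$ and we get $T\ge1/(64\kappa)$.

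\emph{The square-root term.} We keep the same model. If $M<8$, then $\sqrt{M/(B\kappa)}\le3(D+1/\kappa)$ and there is nothing more to prove, so let $M\ge8$. Put $\lambda=\log(32N)$ and $\sigma=\varepsilon\sqrt T$. If $\sigma\sqrt\lambda>1/20$, then $T>N/(1600\lambda\kappa)$, which is enough. Assume therefore that $\sigma\sqrt\lambda\le1/20$.

The players are now the agents, and $X_{i,h}\in\{-1,1\}^T$ consists of coordinate $h$ of all the signals of agent $i$. Under $h$, its density with respect to the uniform law $P_0$ is $Z(x)=\prod_t(1+\varepsilon x_t)$. Let
\[
\Gamma=\Big\{x:\Big|\sum_tx_t\Big|\le T\varepsilon+\sqrt{2T\lambda}\Big\}.
\]
By Hoeffding's inequality, $\Gamma^c$ has probability at most $2e^{-\lambda}$ under both the uniform and the biased law. We have $\log Z=\frac T2\log(1-\varepsilon^2)+\operatorname{artanh}(\varepsilon)\sum_tx_t$. Since $\varepsilon\le1/2$, on $\Gamma$ this gives
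\[
|\log Z|\le\frac23\sigma^2+\frac43\big(\sigma^2+\sigma\sqrt{2\lambda}\big)\le4\sigma\sqrt\lambda\le\frac15,
\]
and hence $|Z-1|\le5\sigma\sqrt\lambda$. Define $\xi=(Z-1)\mathbf 1_\Gamma-\EE_0[(Z-1)\mathbf 1_\Gamma]$, where $\EE_0$ is expectation under $P_0$. Then $\xi$ has mean zero and $|\xi|\le\eta:=10\sigma\sqrt\lambda\le1/2$. As $\EE_0(Z-1)=0$, the total variation distance between the densities $Z$ and $1+\xi$ is
\[
\frac12\EE_0|Z-1-\xi|\le\EE_0\big[|Z-1|\mathbf 1_{\Gamma^c}\big]\le4e^{-\lambda}=\frac1{8N}.
\]
Replacing $Z$ by $1+\xi$ at all $N$ agents thus changes the success probability by at most $1/8$.

Let the agents write their messages round by round, and let agent $1$ then write its output. Here $\ell=NBT+\lceil\log_2M\rceil$. Lemma~\ref{lm:information} gives $\frac34-\frac18\le\frac18+\eta\sqrt{\ell/M}$, so $\eta^2\ell\ge M/4$. Since $\eta^2\lceil\log_2M\rceil\le M/8$, we obtain
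\[
400\lambda\kappa BT^2=\eta^2NBT\ge M/8 .
\]
Thus $T\ge\sqrt{M/(3200\lambda B\kappa)}$, which completes part 1.

\emph{The term $M/B$ with private likelihoods.} We use the lower bound for unique set disjointness \cite{KS92,Razborov92}. It states that if two parties hold sets $A_1,A_2\subseteq\cH$ with $|A_1\cap A_2|\le1$, then every protocol with shared randomness that decides whether the sets intersect, with error at most $1/4$ on each such input, exchanges $\Omega(M)$ bits.

Given $A_1,A_2$, define a model as follows. For $i=1,2$, the signal of agent $i$ under $h$ is a blank symbol $\bot$ if $h\in A_i$, and is $h$ otherwise. It is replaced by a uniform element of $\cH\cup\{\bot\}$ with a fixed positive probability, so small that different noiseless symbols give $d_i\ge1/2$. All other agents receive a constant signal. Two distinct hypotheses cannot both lie in $A_1\cap A_2$, so Assumption~\ref{as:global} holds.

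Party $i$ simulates agent $i$, feeding it independent noisy copies of $\bot$. It can do so because the maps of agent $i$ do not depend on the other party's set. Both parties simulate all remaining agents, whose maps depend on neither set. This requires exchanging only the messages of agents $1$ and $2$, which take $2BT$ bits. With $\lceil\log_2M\rceil+2$ more bits, the parties check whether the output of agent $1$ lies in both sets, and they declare an intersection exactly when it does. If the sets are disjoint, they never err. If $A_1\cap A_2=\{h\}$, the simulated signals have their correct distribution under $h$, so the parties err with probability at most $\delta\le1/4$. Therefore $2BT+\lceil\log_2M\rceil+2=\Omega(M)$. Together with $T\ge1$, this gives $T=\Omega(M/B)$.
\end{proof}

The large signal sets above make the square-root bound hold on every network, but the bound also occurs with binary signals. Take a tree in which the root has $N'\ge\max\{2,16\kappa\}$ children, each with $M$ leaves. Give each leaf of a child one coordinate of the signal above, with $\varepsilon=2\sqrt{\kappa/N'}$, and give the other agents constant signals. Treating each child and its leaves as one player, the same proof gives the square-root term with $N'$ in place of $N$.

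Combining the three theorems gives the characterization announced in \eqref{eq:laws}.

\begin{corollary}\label{cor:main}
Let $G$ be strongly connected and $\kappa\le1/8$. Suppose that $B\ge b$ and $S\ge16b^2$, or that $B\ge1$ and $S=\infty$. Then $T_\com$ equals $\Phi_\com$, and $T_\priv$ equals $\Phi_\priv$, up to factors polynomial in $L$. On undirected networks, the statement about $T_\com$ holds for all $\kappa\le N/16$.
\end{corollary}
\begin{proof}
Only the upper bounds for $B<b$ and $S=\infty$ remain. Run the rule designed for $b$-bit messages and spread each message over $\lceil b/B\rceil$ rounds. This multiplies the time by $O(L)$, and both expressions in \eqref{eq:laws} are nonincreasing in $B$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We determined, up to logarithmic factors and on every network, the worst-case time of distributed learning with short messages and limited memory. If the likelihoods are commonly known, sharing one quantized number at a time costs a delay that grows only as the square root of the number of hypotheses. If they are private, a linear delay is unavoidable however the beliefs are compressed. In both cases a memory of $S$ bits adds a delay of $M/(S\kappa)$. Our rules use a synchronous clock and a known, fixed graph, and we have not optimized the logarithmic factors or the computation per round. Whether the square-root law survives on unknown or time-varying networks remains open.

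\end{document}
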